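\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Rates of Local Metric Learning for Off-Policy Evaluation\\
with Continuous Actions and Bounded Reward Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a state-dependent kernel metric can improve off-policy evaluation (OPE) of a deterministic policy when the metric must be learned from the logged data. We assume bounded rewards, a fixed action dimension, and a known behavior policy that covers a neighborhood of the target action. At each state, the Hessian of the reward is bounded by an unknown matrix from a given set. For every set of matrices with eigenvalues in $[1,\kappa]$, we determine the minimax error as a function of the complexity $d$ of the state dependence, up to logarithms of $\kappa$ and $d$. The upper bound holds for all classes of local metrics with entropy $d$. The lower bound holds for all classes that can assign metrics freely to $d$ groups of states. The rate is the modulus of continuity of a convex set, formed by mixing the rewards that a single group cannot detect. An optimal estimator adds a learned local correction to one signed kernel shared by all states. For rewards that depend on a state-dependent subspace of the actions, we show that, up to logarithms of $d$ and the sample size, the rate is set by the largest union of $d$ admissible subspaces. Our results are statistical, and the estimator is not computationally efficient in general.
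\end{abstract}

\section{Introduction}

A policy that prescribes drug doses or sets prices usually has to be assessed from logged data before anyone will deploy it. When the policy is deterministic and the actions are continuous, the logs almost surely contain none of its actions. Kernel-based importance sampling (IS) therefore averages the rewards of nearby actions \cite{kallus,su}. With $N$ samples, $D$ action dimensions and twice differentiable rewards, its mean squared error (MSE) is of order $N^{-4/(D+4)}$.

Lee et al.~\cite{lee22} observed that ``nearby'' should depend on the state, since different patients respond to different combinations of drugs. Their method, KMIS, fits a reward model, turns its Hessian into a Mahalanobis metric at each state, and uses this metric in the kernel. It performs well in experiments. Its analysis takes either the Hessian or the error of the Hessian estimate as given, and the joint choice of metric and bandwidth is left as future work. Two basic questions remain. How much of the benefit of a local metric survives once the cost of learning it is counted? And is one learned Mahalanobis kernel per state the right way to obtain that benefit?

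We answer both questions in a minimax model with bounded rewards, fixed $D$ and a known behavior policy with local overlap. The reward Hessian at state $s$ lies between $-A(s)$ and $A(s)$, and the reward is otherwise arbitrary across states. The unknown function $A$ takes values in a set $\cM$ and belongs to a class of complexity $d$. We do not normalize $A(s)$, so it determines both a metric and a bandwidth.

Our main result (Theorem~\ref{thm:main}) applies to every set $\cM$ of matrices with eigenvalues in $[1,\kappa]$. It identifies a quantity $\omega_d(\cM)$ with two properties. Every class of entropy $d$ admits root MSE $O(\omega_d\log(e\kappa))$. Every class that can assign metrics freely to $d$ groups of states forces root MSE $\Omega(\omega_d/\log(ed))$. Neither logarithm involves $N$. A second result (Theorem~\ref{thm:union}) treats exact dummy directions, where $\cM$ is any set of orthogonal projections. There we obtain the rate, up to logarithms of $N$ and $d$, by counting the cells in the largest union of $d$ active subspaces.

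These results separate cases that look alike when the Hessian is given. If the eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ of the metric are fixed and its eigenvectors are unrestricted, then learning improves on an isotropic kernel, up to logarithms, exactly when $d$ is below $\prod_i(\lambda_1/\lambda_i)^{1/2}$. If the metrics are diagonal, one fixed signed kernel matches the worst-case rate for a known metric up to logarithms, however the metric varies with the state. When each state has one relevant action coordinate, chosen arbitrarily, the optimal MSE is $N^{-4/5}$ up to logarithms. In that model, unnormalized IS with any Gaussian kernel learned on a separate sample remains at $N^{-4/(D+4)}$.

\section{Related Work}

Work on kernel-based OPE has concentrated on tuning the kernel. Kallus and Zhou \cite{kallus} choose the bandwidth from the leading-order MSE, and Su et al.~\cite{su} use Lepski's principle. Lee et al.~\cite{lee22,lee24} choose the shape of the kernel from the Hessian, following Noh et al.~\cite{noh}. A similar choice appears in density estimation \cite{terrell}. These analyses of kernel shape do not compare with arbitrary estimators. Recent minimax bounds for continuous actions \cite{kim,haussmann} concern Sobolev or H\"older classes without an unknown local metric.

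The policy value is a linear functional of the reward. Over a convex class, the minimax error of such a functional is given by a modulus of continuity \cite{donoholiu,donoho}. Our model is a union of about $e^d$ convex classes, one for each candidate local metric. For a union of $m$ convex classes, Cai and Low \cite{cailow04} use one linear estimator for each pair of classes and obtain upper and lower bounds that differ by $\sqrt{\log m}$; see also \cite{juditsky}. In our setting this gap is $\sqrt d$, so it contains the whole cost of learning. The gap has been closed for particular unions, notably sparse vectors \cite{cailow04,collier}. Goldenshluger and Lepski \cite{gl} select among rotated anisotropic kernels for a single regression function. Polyanskiy and Wu \cite{pw} characterize the risk of separable functionals by an optimization over pairs of priors. Our characterization is in terms of the reward functions themselves, and our upper bound does not require the states to split into independent groups.

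We use several known tools. The selection step of our estimator is a variant of the pairwise construction of \cite{cailow04}, with medians of means \cite{ny}. The lower bound uses moment matching, which was developed for nonsmooth functionals \cite{lns,cailow11}. We apply it to the amplitude of a random reward, so that only the mean reward remains visible. The two bounds meet because of a Littlewood--Paley decomposition carried out in two metrics at once (Lemma~\ref{lem:split}). Our kernel for diagonal metrics is a sparse-grid construction \cite{smolyak}. Signed weights also exploit additive structure in slate evaluation \cite{slate}.

\section{Preliminaries}

\subsection{Problem Setting}

We observe i.i.d.\ triples $(s_i,a_i,r_i)$, $i\le N$. The state $s_i$ is drawn from a distribution $p$ on an arbitrary measurable space, the action $a_i\in\R^D$ from a known density $\pi_b(\cdot\mid s_i)$, and the reward satisfies $|r_i|\le1$. The target policy $\pi$ is deterministic. We write
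\[
u=a-\pi(s),\qquad f_s(u)=\E[r\mid s,\,a=\pi(s)+u],\qquad \rho=\E_{s\sim p}f_s(0),
\]
and the goal is to estimate the policy value $\rho$. The following condition is assumed throughout.

\begin{assumption}\label{ass}
There are $c_0>0$ and $C_0\ge1$ such that, for all $s$ and $u$,
\[
c_0\,\mathbf 1\{|u|\le1\}\le\pi_b(\pi(s)+u\mid s)\le C_0e^{-|u|^2/C_0}.
\]
\end{assumption}

This allows Gaussian logging with a bounded offset from the target, and uniform logging on a bounded set that contains the unit ball around the target. The positive constants $c,C$, and those hidden in $\asymp$, depend only on $D,c_0,C_0$. The symbols $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2(\R^D)$. All functions of the state are measurable.

\subsection{Mahalanobis Metrics as Hessian Bounds}

For a positive semidefinite matrix $M$, let
\[
F_M=\{f\in C^2(\R^D):\ |f|\le1,\ -M\preceq\nabla^2f\preceq M\},
\]
where $\nabla^2$ is the Hessian. The matrix absolute value $|H|$ of a Hessian $H$ satisfies $-|H|\preceq H\preceq|H|$, and the KMIS metric is within a factor $D$ of $|H|$ before its determinant is normalized \cite[Theorem~1]{lee22}. Thus $F_M$ consists of the rewards whose curvature is controlled by the metric $M$.

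For $M\succ0$, the Gaussian kernel with covariance $t^2M^{-1}$ has bias at most $Dt^2/2$ on $F_M$. Its leading-order variance is proportional to $\sqrt{\det M}/(Nt^D)$. Balancing the two gives the root MSE $\Phi(\sqrt{\det M})$, where
\[
\Phi(V)=\min\{1,(V/N)^{2/(D+4)}\}.
\]

\subsection{Classes of Local Metrics}

Fix a nonempty set $\cM$ of matrices. A \emph{local metric} is a map $A$ from states to $\cM$. Given a class $\cA$ of local metrics, our model consists of all reward distributions for which some $A\in\cA$ satisfies
\[
f_s\in F_{A(s)}\quad\text{for all }s.
\]
The minimax root MSE over this model is
$\Err(\cA)=\inf_{\hat\rho}\sup\big(\E(\hat\rho-\rho)^2\big)^{1/2}$.
Our lower bounds hold even when $p$ is known, and our estimators do not use $p$.

As in learning theory, we measure the size of $\cA$ from above by covering and from below by shattering. Let $d$ be a positive integer.
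\begin{itemize}
\item $\cA$ has \emph{entropy at most $d$} if there are local metrics $A_1,\dots,A_m$, with $m\le e^d$, such that each $A\in\cA$ satisfies $A(s)\preceq2A_j(s)+N^{-1/2}I$ for some $j$ and all $s$. By convention, every class has entropy at most $d=\infty$.
\item $\cA$ \emph{shatters $d$ groups} if there are disjoint sets of states $S_1,\dots,S_d$, of equal probability at least $1/(2d)$, such that for all $M_1,\dots,M_d\in\cM$ some $A\in\cA$ equals $M_g$ on $S_g$ for every $g$.
\end{itemize}
A class that is uniformly Lipschitz in $q$ bounded parameters, such as a neural network with outputs in $\cM$, has entropy at most $q$ times a logarithmic factor. The class of \emph{lookup tables} on $d$ equally likely cells shatters $d$ groups. If $I\preceq M\preceq\kappa I$ on $\cM$, its entropy is at most $Cd\log(e\kappa)$, because $\cM$ has a $1$-net in operator norm with at most $(C\kappa)^{D^2}$ points. For projections, an $N^{-1/2}$-net gives entropy at most $Cd\log(eN)$.

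\section{Minimax Rates of Local Metric Learning}

\subsection{Nondegenerate Metrics}

Suppose that there are $d$ groups of states, each with its own metric. A group contains about $N/d$ samples, so it cannot distinguish a reward with $\|f\|^2\le d/N$ from zero. Such a reward says little about the metric of its group. It can only be seen after pooling the groups, and pooling replaces the rewards by their average. This suggests the definitions
\begin{align}
F[d]&=\Big\{f\in L^2\cap\bigcup_{M\in\cM}F_M:\ \|f\|^2\le d/N\Big\},\notag\\
\omega_d(\cM)&=\sup\big\{x(0):\ x\in\conv F[d],\ \|x\|^2\le1/N\big\}.\label{eq:omega}
\end{align}
Here $\conv$ denotes finite convex combinations. For $d=1$, Eq.~\eqref{eq:omega} is the largest of the classical moduli of the sets $F_M$. For $d=\infty$, it is the modulus of their convex hull. The following theorem shows that it is the right quantity for all values in between.

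\begin{theorem}\label{thm:main}
Let $\cM$ be any nonempty set of symmetric matrices with $I\preceq M\preceq\kappa I$, and let $N\ge1$.
\begin{enumerate}
\item[(a)] If $\cA$ has entropy at most $d\le\infty$, then $\Err(\cA)\le C\log(e\kappa)\,\omega_d(\cM)$.
\item[(b)] If $\cA$ shatters $d$ groups, then $\Err(\cA)\ge c\,\omega_d(\cM)/\log(ed)$.
\end{enumerate}
In particular, lookup tables on $d$ equally likely cells satisfy
\[
\frac{c\,\omega_d(\cM)}{\log(ed)}\ \le\ \Err(\cA)\ \le\ C\log^{3/2}(e\kappa)\,\omega_d(\cM).
\]
\end{theorem}

For the lower bound, each group receives a random element of $F[d]$ multiplied by a random amplitude. We use two amplitude laws that have different means and the same moments of orders $2,\dots,\lceil\log(ed)\rceil$. For the upper bound, the difficulty is that two large rewards with different metrics can be close to each other. We show that their difference, after a fixed filter, splits into $O(\log(e\kappa))$ small rewards, each obeying one of the two metrics. Convex duality then provides the kernels. (See Appendix~\ref{app:main}.)

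\subsection{Dummy Action Directions}

The condition $M\succeq I$ permits arbitrarily strong anisotropy. It excludes directions with no effect at all, such as the dummy dimensions in the experiments of \cite{lee22}. These correspond to orthogonal projections $P$. Indeed, a function $f\in F_P$ is bounded and affine along $\ker P$, so $f(u)=f(Pu)$.

For $R\ge1$, let $E_P(R)$ be the set of $n\in\Z^D$ such that the cube $n+[-\frac12,\frac12]^D$ contains a point of $\operatorname{range}(P)$ of norm at most $R$. Define
\[
V_d(R)=\max_{P_1,\dots,P_d\in\cM}\Big|\bigcup_{i\le d}E_{P_i}(R)\Big|,\qquad
\varepsilon_d(\cM)=\sup_{R\ge1}\min\Big\{R^{-2},\sqrt{V_d(R)/N}\Big\}.
\]
For $d=\infty$, the union is taken over all of $\cM$.

\begin{theorem}\label{thm:union}
Let $\cM$ be any nonempty set of orthogonal projections, and let $N\ge1$.
\begin{enumerate}
\item[(a)] If $\cA$ has entropy at most $d\le\infty$, then $\Err(\cA)\le C\log^{D/2}(eN)\,\varepsilon_d(\cM)$.
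\item[(b)] If $\cA$ shatters $d$ groups, then $\Err(\cA)\ge c\,\varepsilon_d(\cM)/\log(ed)$.
\end{enumerate}
\end{theorem}

The proof builds one kernel whose frequencies fill a largest union of $d$ subspaces. By maximality, any other subspace adds at most a $1/d$ fraction of new frequencies, and this offsets the factor $d$ paid for learning. (See Appendix~\ref{app:union}.)

\subsection{Algorithm}

Both upper bounds are attained by Algorithm~\ref{alg}. It uses a shared kernel $K_0(u)$, which does not depend on the state, and a correction $J_{jk}(s,u)=J_{kj}(s,u)$ for each pair of candidate local metrics. These kernels may be negative. The sum $K_0+J_{jk}$ has small bias whenever \emph{either} $A_j$ or $A_k$ is correct. A correct candidate therefore gives nearly the same estimate with every partner, and the algorithm selects a candidate with this property. No reward model or Hessian is estimated.

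\begin{algorithm}[h]
\caption{IS with a shared kernel and a learned local correction}\label{alg}
\begin{algorithmic}[1]
\Require Data $(s_i,a_i,r_i)_{i\le N}$, policies $\pi$ and $\pi_b$, entropy $d$, kernels $K_0$ and $J_{jk}$
\State Set $u_i=a_i-\pi(s_i)$ and $\hat\rho_0=\frac1N\sum_iK_0(u_i)\,r_i/\pi_b(a_i\mid s_i)$
\State If $4d>N$, return $\hat\rho_0$
\State Form $4d$ disjoint blocks of $\lfloor N/(4d)\rfloor$ samples
\State Let $\hat\psi_{jk}$ be the median of the block averages of $J_{jk}(s_i,u_i)\,r_i/\pi_b(a_i\mid s_i)$
\State Choose $\hat\jmath$ to minimize $\max_k\hat\psi_{jk}-\min_k\hat\psi_{jk}$ over $j$
\State Return $\hat\rho_0+\hat\psi_{\hat\jmath\hat\jmath}$
\end{algorithmic}
\end{algorithm}

The kernels are explicit for Theorem~\ref{thm:union}. For Theorem~\ref{thm:main}, they solve convex feasibility problems that do not involve the data. The selection step enumerates up to $e^d$ candidates, so we make no claim of computational efficiency.

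\section{Examples}

In this section we evaluate the rates for several sets of metrics. The proofs are in Appendices~\ref{app:cor1}--\ref{app:kmis}.

\subsection{Nondegenerate Metrics}

\begin{corollary}\label{cor:explicit}
Let $\cM$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] $\omega_1(\cM)\asymp\Phi\big(\sup_{M\in\cM}\sqrt{\det M}\big)$.
\item[(b)] If $\cM$ consists of all symmetric matrices with eigenvalues $\lambda_1\ge\dots\ge\lambda_D\ge1$, then
\[
\omega_d(\cM)\asymp\Phi\Big(\min\big\{d\sqrt{\lambda_1\cdots\lambda_D},\ \lambda_1^{D/2}\big\}\Big).
\]
\item[(c)] If all matrices in $\cM$ are diagonal, then $\omega_\infty(\cM)\le C\log^D(e\kappa)\,\omega_1(\cM)$.
\end{enumerate}
\end{corollary}

Part (a) is the worst-case rate for a known metric. In part (b), the first term is the rate for a known metric with $N/d$ samples, and the second is the rate of an isotropic kernel. For classes that shatter $d$ groups, no estimator improves on the better of the two by more than a logarithm. Part (c) shows that differing sensitivities to individual action coordinates need not be learned.

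One might expect $\omega_d$ always to be a function of the volume of a union of ellipsoids, as in Theorem~\ref{thm:union}. Volume is subadditive, so combining two sets of metrics would then cost only a constant factor. This is false, even up to logarithms.

\begin{proposition}\label{prop:two}
Let $D=2$, let $m\ge2$ be an integer, and let the unit vectors $\theta_1,\dots,\theta_m$ span equally spaced lines. Put
$\cM_1=\{I+(m^6-1)\theta_j\theta_j^\top:j\le m\}$ and $\cM_2=\{m^5I\}$. Then, for $d\ge m^3$,
\[
\max\{\omega_\infty(\cM_1),\omega_\infty(\cM_2)\}\le C\,\Phi(m^5),\qquad
\omega_d(\cM_1\cup\cM_2)\ge c\,\Phi(m^6).
\]
\end{proposition}

The isotropic rewards of some states cancel the long ridges in the rewards of others, and only a narrow peak at the target action remains. The convex hull in Eq.~\eqref{eq:omega} accounts for this cancellation.

\subsection{Dummy Action Directions}

\begin{corollary}\label{cor:dummy}
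Let $\cM$ be a nonempty set of orthogonal projections.
\begin{enumerate}
\item[(a)] If $\cM$ consists of all projections of rank $k\ge1$, then
$\varepsilon_d(\cM)\asymp\min\{(d/N)^{2/(k+4)},N^{-2/(D+4)}\}$.
\item[(b)] Let $p$ be atomless and let $\cA$ contain all local metrics with values in $\cM$. If the part of $\bigcup_{P\in\cM}\operatorname{range}(P)$ in the unit ball has box-counting dimension $\Delta$, then $\Err(\cA)^2=N^{-4/(\Delta+4)+o(1)}$.
\end{enumerate}
\end{corollary}

In part (b), the active subspace of a new state cannot be predicted. The effective action dimension is nevertheless the dimension of the union of the subspaces. If each patient responds to an arbitrary set of $k$ drugs, then $\Delta=k$. A single learned Gaussian kernel per state cannot achieve this.

\begin{proposition}\label{prop:kmis}
In Corollary~\ref{cor:dummy}(b), let $\cM$ consist of the projections onto the $D$ coordinate axes, so that $\Delta=1$, and let $\pi_b>0$ everywhere. Let $\hat\Sigma(s)\succ0$ be computed in any way from an independent sample of size $N$. For all large $N$, the estimator
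\[
\frac1N\sum_{i=1}^N\mathcal N\big(u_i;0,\hat\Sigma(s_i)\big)\frac{r_i}{\pi_b(a_i\mid s_i)}
\]
has worst-case MSE at least $cN^{-4/(D+4)}$.
\end{proposition}

\section{Conclusion}

We determined, up to logarithms, how the minimax error of OPE depends on the complexity of an unknown local metric, for every nondegenerate set of Hessian bounds and every set of projections. In both cases it is optimal to share one signed kernel across states and to learn only a correction.

The results have limits. A particular class of entropy $d$ that does not shatter $d$ groups may be easier than our upper bound indicates. We do not have matching bounds for singular metrics other than projections. The constants depend on $D$, and we do not model the higher smoothness that would let an indefinite Hessian cancel the bias. Efficient versions of Algorithm~\ref{alg} and unknown behavior policies remain open.

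\appendix

\section{Derivation Details}

\subsection{Gaussian Smoothing in a Metric}

For $M\succ0$ and $t>0$, let $G_{M,t}g(u)=\E\,g(u+tM^{-1/2}Z)$, where $Z\sim\mathcal N(0,I)$. These operators commute. They are contractions on $L^2$ and $L^\infty$, and they preserve every class $F_{M'}$. We also have
\begin{align}
\|f-G_{M,t}f\|_\infty&\le Dt^2/2 &&\text{for }f\in F_M,\label{eq:bias}\\
\pm\nabla^2G_{M,t}g&\preceq2t^{-2}\|g\|_\infty M &&\text{for }g\in L^\infty,\label{eq:smooth}\\
|G_{M,t}g(0)|&\le t^{-D/2}(\det M)^{1/4}\|g\| &&\text{for }g\in L^2.\label{eq:point}
\end{align}
Eq.~\eqref{eq:bias} is Taylor's formula, and Eq.~\eqref{eq:point} is the Cauchy--Schwarz inequality. Eq.~\eqref{eq:smooth} follows from
\[
\partial_v^2G_{M,t}g(u)=t^{-2}\,\E\big[g(u+tM^{-1/2}Z)\big((v^\top M^{1/2}Z)^2-v^\top Mv\big)\big].
\]

Fix a smooth $\chi:\R^D\to[0,1]$ supported in the unit ball, with $\chi(0)=1$. For $f\in F_M$, Taylor's formula on a line and the bound $|f|\le1$ give $|\partial_vf|\le2(v^\top Mv)^{1/2}$. The product rule then shows that
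\begin{equation}\label{eq:cut}
M\succeq I,\ f\in F_M\quad\Longrightarrow\quad \chi f/C\in F_M\cap L^2.
\end{equation}

\subsection{From a Modulus to a Kernel}

The next lemma is the standard duality behind \cite{donoholiu,donoho}.

\begin{lemma}\label{lem:dual}
Let $\mathcal C\subset L^2$ be convex and symmetric, and let $\ell$ be linear on its span. Suppose that $\ell(x)\le\epsilon$ whenever $x\in\mathcal C$ and $\|x\|\le\sigma$. Then some $K\in L^2$ satisfies $\|K\|\le\epsilon/\sigma$ and $|\ell(x)-\ip Kx|\le\epsilon$ for all $x\in\mathcal C$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the gauge of $\mathcal C$. On $\operatorname{span}(\mathcal C)\times L^2$, consider the seminorm $\epsilon\max\{\gamma(x),\|y\|/\sigma\}$. It dominates the functional $(x,x)\mapsto\ell(x)$ on the diagonal. A Hahn--Banach extension has the form $\ell_1(x)+\ip Ky$, with $|\ell_1|\le\epsilon\gamma$ and $\|K\|\le\epsilon/\sigma$.
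\end{proof}

\subsection{Error of Algorithm~\ref{alg}}

\begin{lemma}\label{lem:alg}
Let $K_0$ and $J_{jk}=J_{kj}$, for $j,k\le m\le e^d$, vanish when $|u|>1$. Suppose that
$\|K_0\|\le\epsilon\sqrt N$ and $\|J_{jk}(s,\cdot)\|\le\epsilon\sqrt{N/d}$, and that some index $j^*$ satisfies
\[
|f_s(0)-\ip{K_0+J_{j^*k}(s,\cdot)}{f_s}|\le\epsilon\quad\text{for all $k$ and $s$.}
\]
Then Algorithm~\ref{alg} has root MSE at most $C\epsilon$. For $d=\infty$, the same holds with $m=1$ and $J_{11}=0$.
\end{lemma}

\begin{proof}
For a kernel $K$ supported in $|u|\le1$, the variable $K(s,u)r/\pi_b(a\mid s)$ has mean $\E_s\ip{K(s,\cdot)}{f_s}$. Its second moment is at most $\E_s\|K(s,\cdot)\|^2/c_0$. Hence $\operatorname{Var}\hat\rho_0\le\epsilon^2/c_0$. Put $b=\rho-\E\hat\rho_0$ and $\psi_k=\E_s\ip{J_{j^*k}(s,\cdot)}{f_s}$, so that $|\psi_k-b|\le\epsilon$.

If $4d>N$, then $|\psi_k|\le C\epsilon$ by Cauchy--Schwarz on the unit ball. Thus $|b|\le C\epsilon$, and we are done.

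Otherwise each block has at least $N/(8d)$ samples, so each block average has variance at most $\sigma^2=8\epsilon^2/c_0$. If $|\hat\psi_{j^*k}-\psi_k|>y\sigma$, then at least $2d$ block averages deviate by that much. Chebyshev's inequality and a union bound give, for $y\ge3$,
\[
\Pr\big(\max_k|\hat\psi_{j^*k}-\psi_k|>y\sigma\big)\le e^d\,2^{4d}y^{-4d}\le(3/y)^4.
\]
Therefore $W=\max_k|\hat\psi_{j^*k}-b|$ satisfies $\E W^2\le C\epsilon^2$. Row $j^*$ of the matrix $(\hat\psi_{jk})$ has range at most $2W$, and hence so does row $\hat\jmath$. Since the matrix is symmetric,
\[
|\hat\psi_{\hat\jmath\hat\jmath}-b|\le|\hat\psi_{\hat\jmath\hat\jmath}-\hat\psi_{\hat\jmath j^*}|+|\hat\psi_{j^*\hat\jmath}-b|\le3W.\qedhere
\]
\end{proof}

\subsection{A Lower Bound from the Mean of a Random Reward}

The following lemma holds for any set $\cM$ of positive semidefinite matrices.

\begin{lemma}\label{lem:lower}
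Let $\nu$ be either $du$ or $e^{-|u|^2/C_0}du$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. Let $f$ be a finitely valued random element of $\bigcup_{M\in\cM}F_M$ with
\[
\|f\|_\nu^2\le d/N\ \text{ always},\qquad\|\E f\|_\nu^2\le1/N,\qquad\E f(0)=\epsilon>0.
\]
If $\cA$ shatters $d$ groups, then $\Err(\cA)\ge c\epsilon/\log(ed)$.
\end{lemma}

\begin{proof}
Put $q=\lceil\log(ed)\rceil$, $z=1/48$ and $\tau=(z/C_0)^{1/2}$. Let $p_1\in[1/(2d),1/d]$ be the probability of each group. We use rewards in $\{-1,1\}$ that have mean zero outside the groups. Each $F_M$ is closed under multiplication by $[-1,1]$, so by shattering all reward distributions below belong to the model.

\emph{Step 1: large values.} Suppose that some value $f^*$ of $f$ has $|f^*(0)|>\epsilon\sqrt d/(16q)$. Compare the mean reward $\tau f^*/\sqrt d$ on all groups with the mean reward $0$. The Kullback--Leibler (KL) divergence of the samples is at most $N\tau^2C_0\|f^*\|_\nu^2/d\le z$. The policy values differ by at least $\tau\epsilon/(32q)$, so the two-point bound proves the lemma. From now on, assume that $|f(0)|\le\epsilon\sqrt d/(16q)$ always.

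\emph{Step 2: amplitudes.} Bernstein's inequality states that $|Q'(0)|\le q\max_{[-1,1]}|Q|$ for polynomials $Q$ of degree at most $q$. By the Hahn--Banach and Riesz theorems, a signed measure $\lambda$ on $[-1,1]$, of total variation $|\lambda|\le q$, satisfies $\int Q\,d\lambda=Q'(0)$ for all such $Q$. Since $\int d\lambda=0$,
\[
\mu_1=\tfrac12\delta_0+\lambda_+/|\lambda|,\qquad\mu_0=\tfrac12\delta_0+\lambda_-/|\lambda|
\]
are probability measures. The differences $\Delta_j=\int t^j\,d(\mu_1-\mu_0)$ satisfy $\Delta_1\ge1/q$, $\Delta_j=0$ for $2\le j\le q$, and $|\Delta_j|\le1$ for all $j$. Under prior $\iota\in\{0,1\}$, group $g$ has mean reward $\tau t_gf_g$, where $t_g\sim\mu_\iota$ and the copies $f_g$ of $f$ are all independent.

\emph{Step 3: the two priors give similar data.} Condition on all states and actions, whose law is the same under both priors. The groups are then independent. Let $I_g$ index the samples in group $g$. The density of their rewards relative to uniform signs is
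\[
L_\iota=\E\prod_{i\in I_g}\big(1+\tau t\,r_if(u_i)\big)
=\sum_{T\subset I_g}\tau^{|T|}\,\E_{\mu_\iota}[t^{|T|}]\ \E\Big[\prod_{i\in T}f(u_i)\Big]\prod_{i\in T}r_i .
\]
The atom of $\mu_0$ at zero gives $L_0\ge1/2$. Bounding KL by the $\chi^2$ divergence, the conditional KL divergence of the group is at most twice the mean of $(L_1-L_0)^2$ under uniform signs. By orthogonality, this bound equals
\[
2\sum_{\emptyset\ne T\subset I_g}\tau^{2|T|}\Delta_{|T|}^2\Big(\E\prod_{i\in T}f(u_i)\Big)^2 .
\]
Now average over the states and actions. The expected number of subsets of $I_g$ of size $j$ is at most $(N/d)^j$, and the conditional law of each $u_i$ is at most $C_0\nu$. Summing over the groups gives
\[
\mathrm{KL}\le2d\sum_{j\ge1}(zN/d)^j\Delta_j^2\,\|\E f^{\otimes j}\|^2_{\nu^{\otimes j}}
\le2d\Big(\frac zd+\sum_{j>q}z^j\Big)\le6z=\frac18 .
\]
Here we used $\|\E f\|_\nu^2\le1/N$ for $j=1$, the bound $\|\E f^{\otimes j}\|^2_{\nu^{\otimes j}}\le(d/N)^j$ for $j>q$, and $z^q\le1/d$. By Pinsker's inequality, the total variation distance between the two laws of the data is at most $1/4$.

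\emph{Step 4: the policy values are separated.} We have $\rho=\tau p_1\sum_gt_gf_g(0)$. Its two prior means differ by $\Gamma=\tau p_1d\Delta_1\epsilon\ge\tau\epsilon/(2q)$. By Step~1, its standard deviation under either prior is at most $\tau p_1d\epsilon/(16q)\le\Gamma/16$. So $\rho$ is within $\Gamma/4$ of its prior mean, except with probability $1/16$.

Given an estimator, test the priors by comparing it with the midpoint of the two means. By Step~3, the two error probabilities sum to at least $3/4$. Hence, under one of the priors, $|\hat\rho-\rho|\ge\Gamma/4$ with probability at least $(3/4-1/8)/2$.
\end{proof}

\subsection{Splitting the Difference of Two Rewards}

Let $I\preceq M\preceq\kappa I$ on $\cM$, and let $d\le\infty$. Define
\begin{align*}
\cP&=\{f-f':\ f,f'\in F[\infty],\ \|f-f'\|^2\le d/N\},\\
\bar\omega&=\sup\{x(0):\ x\in\conv\cP,\ \|x\|^2\le1/N\}.
\end{align*}
In $\cP$, only the difference is required to be small, and $f$ and $f'$ may obey different metrics.

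\begin{lemma}\label{lem:split}
$\bar\omega\le C\log(e\kappa)\,\omega_d(\cM)$.
\end{lemma}

\begin{proof}
Put $h=N^{-1/(D+4)}$. For small $c$, the function $ch^2\chi(\cdot/h)$ lies in $F_I$ and has squared norm at most $1/N$. Hence $\omega_d\ge ch^2$.

Consider the filter $T=G_{I,h/\sqrt\kappa}(1-G_{I,h})$, where $1$ is the identity operator. Let $x\in\conv\cP$ with $\|x\|^2\le1/N$. Then $x\in2F_{\kappa I}$. Since $G_{I,h/\sqrt\kappa}=G_{\kappa I,h}$, Eqs.~\eqref{eq:bias} and \eqref{eq:point} give
\begin{equation}\label{eq:filter}
|x(0)-Tx(0)|\le Dh^2+h^{-D/2}N^{-1/2}\le C\omega_d .
\end{equation}
Let $n=\lceil\log_2\kappa\rceil$. We claim that for each $v\in\cP$, the function $Tv$ is a sum of $2n+3$ elements of $C\cdot F[d]$. The claim implies $Tx\in(2n+3)C\conv F[d]$. As $\|Tx\|\le2N^{-1/2}$, we get $Tx(0)\le C(2n+3)\omega_d$, and Eq.~\eqref{eq:filter} proves the lemma.

To prove the claim, write $v=f-f'$ with $f\in F_M$ and $f'\in F_{M'}$. Put
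\[
g=(1-G_{I,h})f\in2F_M,\qquad g'=(1-G_{I,h})f'\in2F_{M'},\qquad t_j=2^{-j}\sqrt\kappa\,h .
\]
Then $\|g-g'\|\le2\|v\|$. Since $G_{I,h}=G_{\kappa I,t_0}$, Eq.~\eqref{eq:bias} gives $\|g'\|_\infty\le Dt_0^2/2$. For $0\le j\le n$, let $G_j=G_{M,t_j}$ and $G_j'=G_{M',t_j}$, and set $G_{-1}=G'_{-1}=0$. Telescoping the products $(1-G_j)(1-G_j')$ yields
\begin{equation}\label{eq:tele}
1=\sum_{j=0}^n(G_j-G_{j-1})(1-G'_{j-1})+\sum_{j=0}^n(G'_j-G'_{j-1})(1-G_j)+(1-G_n)(1-G_n').
\end{equation}
Apply each of these $2n+3$ operators to $g-g'$, and then apply $G_{I,h/\sqrt\kappa}$. The resulting pieces sum to $Tv$. Each has sup norm at most $16$ and $L^2$ norm at most $8\|v\|$. It remains to bound the Hessian of each piece by $CM$ or $CM'$. The final smoothing preserves such bounds.

Consider an operator from the first sum. Its value at $g$ lies in $8F_M$. For $g'$, we have
\[
\|(1-G'_{j-1})g'\|_\infty\le Ct_j^2 .
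\]
This is Eq.~\eqref{eq:bias} when $j\ge1$, and the bound on $\|g'\|_\infty$ when $j=0$. By Eq.~\eqref{eq:smooth}, applying $G_j-G_{j-1}$ then gives a Hessian between $-CM$ and $CM$. So the piece lies in $CF_M$.

Consider an operator from the second sum. Its value at $g'$ lies in $8F_{M'}$, and $\|(1-G_j)g\|_\infty\le Dt_j^2$. By Eq.~\eqref{eq:smooth} for $M'$, the piece lies in $CF_{M'}$.

Finally, $\|(1-G_n)(1-G_n')(g-g')\|_\infty\le Ct_n^2\le Ch^2/\kappa$. By Eq.~\eqref{eq:smooth}, applying $G_{I,h/\sqrt\kappa}$ gives a Hessian between $-CI$ and $CI$. Since $I\preceq M$, the last piece lies in $CF_M$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

(a) Apply Lemma~\ref{lem:dual} to $\conv\cP$, with $\ell(x)=x(0)$ and $\sigma=N^{-1/2}$. This gives $K$ with
\[
\|K\|\le\bar\omega\sqrt N,\qquad|v(0)-\ip Kv|\le\bar\omega\quad\text{for all }v\in\cP .
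\]
Put $K_0=\chi K$. If $d=\infty$, then $\cP\supset F[\infty]$. By Eq.~\eqref{eq:cut}, $K_0$ has bias at most $C\bar\omega$ on every $F_M$, and Lemma~\ref{lem:alg} gives $\Err(\cA)\le C\bar\omega$.

Let $d<\infty$. For $M,M'\in\cM$, the set $\mathcal C=(F_M\cap L^2)-(F_{M'}\cap L^2)$ is convex and symmetric. It contains both $F_M\cap L^2$ and $F_{M'}\cap L^2$, and it is unchanged when $M$ and $M'$ are exchanged. Its elements of norm at most $\sigma=\sqrt{d/N}$ lie in $\cP$. Apply Lemma~\ref{lem:dual} again, with $\ell(x)=x(0)-\ip Kx$. We obtain $J_{M,M'}=J_{M',M}$ with $\|J_{M,M'}\|\le\bar\omega\sqrt{N/d}$ and
\begin{equation}\label{eq:pair}
|f(0)-\ip{K+J_{M,M'}}f|\le\bar\omega\quad\text{for all }f\in(F_M\cup F_{M'})\cap L^2 .
\end{equation}

Take $A_1,\dots,A_m$ from the definition of entropy, and round their values to a finite $1$-net of $\cM$ in operator norm. This makes the kernels below measurable. Since $M\succeq I$ on $\cM$, every $A\in\cA$ satisfies $A\preceq6A_{j^*}$ for some rounded $A_{j^*}$. For the true reward, Eq.~\eqref{eq:cut} therefore gives $\chi f_s/C\in F_{A_{j^*}(s)}\cap L^2$ for all $s$. Put $J_{jk}(s,\cdot)=\chi J_{A_j(s),A_k(s)}$. By Eq.~\eqref{eq:pair} applied to $\chi f_s/C$, Lemma~\ref{lem:alg} holds with $\epsilon=C\bar\omega$.

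In both cases $\Err(\cA)\le C\bar\omega$, and Lemma~\ref{lem:split} completes the proof of (a).

(b) Every $x$ in Eq.~\eqref{eq:omega} is the mean of a finitely valued random element of $F[d]$. Apply Lemma~\ref{lem:lower} with $\nu=du$, and take the supremum over $x$.

For the last statement, dividing all functions by $\sqrt{d'/d}$ shows that $\omega_{d'}\le\sqrt{d'/d}\,\omega_d$ when $d'\ge d$. Use (a) with $d'=\lceil Cd\log(e\kappa)\rceil$. \qed

\subsection{Proof of Theorem~\ref{thm:union}}\label{app:union}

Here and below, $\phi:\R^D\to[0,1]$ is a fixed smooth even function that equals $1$ for $|\xi|\le1/2$ and vanishes for $|\xi|\ge1$.

(a) Write $\varepsilon=\varepsilon_d(\cM)$. Taking $R=1$ shows that $\varepsilon\ge N^{-1/2}$. If $\varepsilon>1/2$, the estimator $0$ suffices. Otherwise put $R=(2\varepsilon)^{-1/2}\in[1,N^{1/4}]$. Since $R^{-2}>\varepsilon$, the definition of $\varepsilon$ gives $V:=V_d(R)\le N\varepsilon^2$. We write $E_P$ for $E_P(R)$.

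Let $U_0$ be a union that attains $V$. We claim that
\begin{equation}\label{eq:swap}
|E_P\setminus U_0|\le V/d\quad\text{for all }P\in\cM .
\end{equation}
For $d=\infty$, the left side is zero. For $d<\infty$, one of the $d$ sets forming $U_0$ has at most $V/d$ points that lie in none of the others. Replacing this set by $E_P$ cannot enlarge the union, which proves Eq.~\eqref{eq:swap}.

Let $L=C_1\log(eN)$, with $C_1\ge1$ chosen below, and put $w(u)=e^{-L|u|^2/2}$. For a finite $U\subset\Z^D$, define $U^*=L\,(U+[-3,3]^D)$ and
\[
K_U(u)=c_D\,\mathbf 1\{|u|\le1\}\,w(u)\int_{U^*}\phi\Big(\frac\xi{LR}\Big)\cos(\xi^\top u)\,d\xi ,
\]
where $c_D$ is the constant in the Fourier inversion formula. Set
\[
K_0=K_{U_0},\qquad J_{jk}(s,\cdot)=K_{U_0\cup E_{A_j(s)}\cup E_{A_k(s)}}-K_{U_0}.
\]
Plancherel's theorem and Eq.~\eqref{eq:swap} give $\|K_0\|^2\le CL^DV$ and $\|J_{jk}(s,\cdot)\|^2\le CL^DV/d$.

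We now bound the bias. Suppose that $f\in F_P$, that $P\preceq2P'+N^{-1/2}I$, and that $U\supset E_{P'}$. If we omit the indicator in $K_U$ and integrate over all $\xi$, then $\ip{K_U}f$ becomes the average of $wf$ against an even Schwartz kernel of integral one and bandwidth $1/(LR)$. The Hessian of $wf$ is bounded by $CL$, so this average is within $CR^{-2}$ of $f(0)$. Two errors remain.

First, the indicator changes the value by at most $C(LR)^D\int_{|u|>1}w\le C(LR)^De^{-L/4}$.

Second, the frequencies $\xi\notin U^*$ with $|\xi|\le LR$ are missing. We show that they satisfy $|\xi-P\xi|\ge L$. The inequality $(I-P')P(I-P')\preceq N^{-1/2}I$ gives $|P\xi-P'P\xi|\le N^{-1/4}LR\le L$. The point $P'P\xi/L$ lies in $\operatorname{range}(P')$ and has norm at most $R$, so it lies in the cube of some $n\in U$. If $|\xi-P\xi|<L$, then $|\xi/L-n|_\infty\le3$ and $\xi\in U^*$, a contradiction. Since $f(u)=f(Pu)$, integrating the Gaussian $w$ along $\ker P$ gives, for each missing $\xi$,
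\[
\Big|\int w(u)\cos(\xi^\top u)f(u)\,du\Big|\le Ce^{-|\xi-P\xi|^2/(2L)}\le Ce^{-L/2}.
\]

Altogether, $|f(0)-\ip{K_U}f|\le CR^{-2}+C(LR)^De^{-L/4}\le C\varepsilon$ when $C_1$ is large enough in terms of $D$. Apply this with $P=A(s)$ and $P'=A_{j^*}(s)$, or with $P'=P$ when $d=\infty$. Lemma~\ref{lem:alg} then holds with $\epsilon=CL^{D/2}\varepsilon$.

(b) Fix $R\ge1$, and put $V=V_d(R)$ and $\epsilon=\min\{R^{-2},\sqrt{V/N}\}$. Split a union that attains $V$ into disjoint sets $U_i\subset E_{P_i}(R)$, $i\le d$. Discard those with $|U_i|<V/(2d)$. The remaining sets have total size $V'\ge V/2$. For $n\in U_i$, choose $\xi_n\in\operatorname{range}(P_i)$ in the cube of $n$, with $|\xi_n|\le R$. With probability $|U_i|/V'$, let
\[
f(u)=\frac{c\epsilon}{|U_i|}\sum_{n\in U_i}\cos(\xi_n^\top u).
\]
For $c\le1$, this function lies in $F_{P_i}$, and $f(0)=c\epsilon$.

Let $\nu=e^{-|u|^2/C_0}du$. The Gram matrix of the functions $e^{\mathrm i\xi_n^\top u}$ in $L^2(\nu)$ has entries $Ce^{-C_0|\xi_n-\xi_{n'}|^2/4}$. Its row sums are bounded, since the $\xi_n$ belong to distinct unit cubes. Hence $\|\sum_nb_n\cos(\xi_n^\top u)\|_\nu^2\le C\sum_nb_n^2$ for all real $b_n$. For small $c$, it follows that
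\[
\|f\|_\nu^2\le\frac{Cc^2\epsilon^2}{|U_i|}\le\frac dN,\qquad
\|\E f\|_\nu^2\le\frac{Cc^2\epsilon^2}{V'}\le\frac1N .
\]
Apply Lemma~\ref{lem:lower}, and take the supremum over $R$. \qed

\subsection{Proof of Corollary~\ref{cor:explicit}}\label{app:cor1}

\emph{Upper bounds in (a) and (b).} If $f\in F_M$ and $\|f\|^2\le d/N$, then Eqs.~\eqref{eq:bias} and \eqref{eq:point} give
$f(0)\le Dt^2/2+t^{-D/2}(d\sqrt{\det M}/N)^{1/2}$ for all $t>0$. Also $f(0)\le1$. Thus $\omega_d\le C\Phi(d\sup_M\sqrt{\det M})$. In (b), $\conv F[d]\subset F_{\lambda_1I}$. The same inequality, applied to $x$ itself with $d=1$, gives $\omega_d\le C\Phi(\lambda_1^{D/2})$.

\emph{Lower bounds in (a) and (b).} Let $\eta\in\R^D$ have independent coordinates with fixed smooth even densities, such that $1\le|\eta_1|\le2$ and $|\eta_i|\le1$ for $i>1$. Then $\psi(y)=\E\cos(\eta^\top y)$ is a Schwartz function. Write $M=O^\top\Lambda O$, where $O$ is a rotation and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_D)$ has decreasing entries. For $t\le1$ and small $c$, the function
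\begin{equation}\label{eq:bump}
f_O(u)=ct^2\psi(\Lambda^{1/2}Ou/t)
\end{equation}
lies in $F_M$. It satisfies $f_O(0)=ct^2$ and $\|f_O\|^2\le t^{D+4}/\sqrt{\det M}$. Taking $t^2=\Phi(\sqrt{\det M})$ proves (a).

For (b), let $O$ be a uniform rotation and put $\bar f=\E f_O$. Then $\bar f/(ct^2)$ is the characteristic function of the spherically symmetric vector $\xi=O^\top\Lambda^{1/2}\eta/t$. With $R=\sqrt{\lambda_1}/t$, we have $R\le|\xi|\le CR$. The derivative of $|\xi|$ with respect to $|\eta_1|$ is at least $R/C$, so $|\xi|$ has density at most $C/R$. Hence $\xi$ has density at most $CR^{-D}$. For small $c$, Plancherel's theorem gives $\|\bar f\|^2\le t^{D+4}/\lambda_1^{D/2}$. Choose $t^2=\Phi(\min\{d\sqrt{\det\Lambda},\lambda_1^{D/2}\})$. Then $f_O\in F[d]$ and $\|\bar f\|^2\le1/N$. Finite averages of the $f_O$ approximate $\bar f$ in $L^2$, and they all take the value $ct^2$ at zero. Half of a sufficiently close average is therefore feasible in Eq.~\eqref{eq:omega}.

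\emph{Part (c).} Let $V=\sup_M\sqrt{\det M}$ and $t>0$. Let $g_{i,j}$ be Gaussian smoothing in coordinate $i$ with standard deviation $2^{-j}t$, for $j\ge0$, and set $g_{i,-1}=0$. Put $j_i(M)=\lceil\log_4M_{ii}\rceil$. Let $\mathcal J$ be the union, over $M\in\cM$, of the boxes $\prod_i\{0,\dots,j_i(M)\}$. Then $|\mathcal J|\le C\log^D(e\kappa)$. Define
\[
T=\sum_{j\in\mathcal J}\prod_{i=1}^D(g_{i,j_i}-g_{i,j_i-1}).
\]
Let $f\in F_M$. The terms in the box of $M$ telescope to $\prod_ig_{i,j_i(M)}$, which changes $f$ by at most $Dt^2/2$. Each other term has $j_i>j_i(M)$ for some $i$, and then $\|(g_{i,j_i}-g_{i,j_i-1})f\|_\infty\le t^2$. So $|f(0)-Tf(0)|\le C|\mathcal J|t^2$, and this bound passes to convex combinations. The kernel of each term has norm at most $Ct^{-D/2}2^{\sum_ij_i/2}\le Ct^{-D/2}\sqrt V$. Therefore
\[
\omega_\infty\le C|\mathcal J|\big(t^2+t^{-D/2}\sqrt{V/N}\big).
\]
Optimize over $t$, and use $\omega_\infty\le1$ and part (a). \qed

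\subsection{Proof of Proposition~\ref{prop:two}}

\emph{Each set alone.} The class $F_{m^5I}$ is convex, so $\omega_\infty(\cM_2)=\omega_1(\cM_2)\le C\Phi(m^5)$.

Write $M_1,\dots,M_m$ for the elements of $\cM_1$, and let $t>0$. Let $H_j$ be the Fourier multiplier $\phi(tM_j^{-1/2}\xi)$, and let $H_0$ be the multiplier $\phi(t\xi/(2m))$. Their kernels have $L^1$ norm at most $C$. Taylor's formula gives $\|(1-H_j)f\|_\infty\le Ct^2$ for $f\in F_{M_j}$.

The multiplier of $H_j$ is supported within distance $1/t$ of the line spanned by $\theta_j$. Two such strips meet only in $|\xi|\le m/t$, so $(1-H_0)H_jH_k=0$ for distinct $j,k\ge1$. Put $T=H_0+\sum_{k\ge1}(1-H_0)H_k$. For $f\in F_{M_j}$,
\[
f-Tf=(1-H_0)\Big(1-\sum_{k\ge1,\,k\ne j}H_k\Big)(1-H_j)f ,
\]
so $\|f-Tf\|_\infty\le Cmt^2$. The multiplier of $T$ is bounded by $1$, and its support has area at most $Cm^4/t^2$. Hence
$\omega_\infty(\cM_1)\le Cmt^2+Cm^2/(t\sqrt N)$. Taking $mt^2=(m^5/N)^{1/3}$, and using $\omega_\infty\le1$, gives the bound $C\Phi(m^5)$.

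\emph{The union.} Use Eq.~\eqref{eq:bump} with $\Lambda=\operatorname{diag}(m^6,1)$ and $t^2=\Phi(m^6)$. Write $f_\alpha$ for $f_O$ when $O$ is the rotation by $\alpha$. Since $\psi$ is even, $f_\alpha$ is unchanged by a half-turn. For $d\ge m^3$, Appendix~\ref{app:cor1} shows that $\|f_\alpha\|^2\le d/N$, $\|\bar f\|^2\le1/N$ and $\bar f(0)=ct^2$.

Fix $u$ and put $y(\alpha)=\Lambda^{1/2}Ou/t$. Then
$\nabla^2f_\alpha(u)=cO^\top\Lambda^{1/2}\nabla^2\psi(y(\alpha))\Lambda^{1/2}O$. Because $\psi$ is a Schwartz function,
\[
\Big\|\frac{\partial}{\partial\alpha}\nabla^2f_\alpha(u)\Big\|_{\mathrm{op}}\le Cm^6\Big(1+\sum_{i=1}^2\frac{|y_i'(\alpha)|}{1+y_i(\alpha)^2}\Big).
\]
Each $y_i$ is a sinusoid, so a half-turn splits into at most two intervals on which it is monotone. Thus $\alpha\mapsto\nabla^2f_\alpha(u)$ has total variation at most $Cm^6$ over a half-turn, uniformly in $u$.

Let $\alpha_1,\dots,\alpha_m$ be the equally spaced angles that correspond to $\cM_1$, and put $g=m^{-1}\sum_jf_{\alpha_j}-\bar f$. An equally spaced Riemann average has error at most the total variation divided by $m$. So $\pm\nabla^2g\preceq Cm^5I$. Also $|g|\le2$ and $\|g\|\le2\sqrt{d/N}$. For the set $\cM_1\cup\cM_2$, we therefore have $f_{\alpha_j}\in F[d]$ and $-g/C\in F[d]$. It follows that $\bar f/(1+C)$ is feasible in Eq.~\eqref{eq:omega}. \qed

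\subsection{Proof of Corollary~\ref{cor:dummy}}

(a) Covering each subspace, or the whole ball, gives $V_d(R)\le C\min\{dR^k,R^D\}$. A uniformly random $k$-dimensional subspace passes within distance $1/2$ of a given lattice point $n$ with $|n|\le R$ with probability at least $cR^{k-D}$. In that case $n\in E_P(R)$. For $d$ independent subspaces, the expected size of the union is at least $cR^D\min\{1,dR^{k-D}\}$. Hence $V_d(R)\asymp\min\{dR^k,R^D\}$. Balancing the two terms in $\varepsilon_d$ gives the claim.

(b) By the definition of box-counting dimension, $V_\infty(R)=R^{\Delta+o(1)}$. So $\varepsilon_\infty=N^{-2/(\Delta+4)+o(1)}$, and Theorem~\ref{thm:union}(a) gives the upper bound. Since $p$ is atomless, $\cA$ shatters $d=V_\infty(N^{1/4})\le CN^{D/4}$ groups. For this $d$, we have $V_d(R)=V_\infty(R)$ whenever $R\le N^{1/4}$. Larger $R$ do not affect the supremum, because $\varepsilon_d\ge N^{-1/2}$. Thus $\varepsilon_d=\varepsilon_\infty$, and Theorem~\ref{thm:union}(b) gives the lower bound. \qed

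\subsection{Proof of Proposition~\ref{prop:kmis}}\label{app:kmis}

Let $R=N^{1/(D+4)}$. Split the states into $2N$ equally likely cells, and give each cell an independent uniform label in $\{1,\dots,D\}$. Write $j(s)$ for the label of the cell of $s$. Use rewards in $\{-1,1\}$ with mean $f_s(u)=R^{-2}\cos(Ru_{j(s)})$, which belong to the model. Condition on the training sample, and put
\[
S'=\{s:\max_j\hat\Sigma_{jj}(s)\ge R^{-2}\}.
\]

Suppose first that $p(S')\le3/4$. Outside $S'$, Hadamard's inequality gives $\det\hat\Sigma(s)\le R^{-2D}$, so the kernel has squared norm at least $cR^D$. Since $r^2=1$ and $\pi_b\le C_0$, each summand of the estimator has second moment at least $cR^D$. Its mean is at most $R^{-2}$ in absolute value. For large $N$, the variance of the estimator is at least $cR^D/N=cR^{-4}$.

Suppose next that $p(S')>3/4$. The cells that the training sample does not visit have total probability at least $1/2$, so they meet $S'$ in a set of probability at least $1/4$. Their labels are still uniform. Given all labels, the estimator falls short of $\rho$ in expectation by
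\[
R^{-2}\,\E_s\Big[1-\exp\big(-R^2\hat\Sigma_{j(s)j(s)}(s)/2\big)\Big].
\]
The integrand is nonnegative, so the conditional mean of this bias over the labels is at least $R^{-2}(1-e^{-1/2})/(4D)$.

In both cases the MSE, averaged over the labels, is at least $cR^{-4}=cN^{-4/(D+4)}$. Some fixed labeling therefore has at least this MSE. \qed

\end{document}
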